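\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\one}{\mathbf{1}}

\title{The Size--Depth Trade-off for Approximating Histogram Distributions by ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How small can a ReLU network of prescribed depth $L$ be, if it must turn one uniform random variable into an $n$-tiled histogram on $[0,1]^d$ up to Wasserstein error $\epsilon$? Mukherjee, Tchamkerten and Yousefi gave a construction and a lower bound that are in general polynomially far apart. We determine the worst-case size up to a factor depending only on $d\ge2$, simultaneously for all $n$, $\epsilon$ and $L\ge2$. For $\epsilon\le1/n$ it is
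\[
\Theta\biggl(L\,(n\epsilon^{1-d})^{\frac1{L-1}}+\sqrt{\frac{H}{L\log(2+H/L^3)}}\biggr),
\qquad H=n^d\log\frac2{n\epsilon}.
\]
The converse allows arbitrary real weights. It combines a sharp bound on the number of uniform segments needed to approximate a histogram with a new count of the sign patterns of networks of given size and depth.
\end{abstract}

\section{Introduction}

A generative neural network receives a simple random seed and computes a function of it, chosen so that the output is approximately distributed according to a target. Its basic costs are its size, which is the number of neurons, and its depth. This paper asks how the two can be traded against each other when the seed is a single uniform random variable.

Bailey and Telgarsky \cite{BT} studied this question for the uniform target on a cube. Perekrestenko, M\"uller and B\"olcskei \cite{PMB} extended their space-filling construction to $n$-tiled histograms in the plane, and \cite{PEB} extended it to all dimensions. Mukherjee, Tchamkerten and Yousefi \cite{MTY} reduced the term $n^2$ in the size of the planar construction to $n^{3/2}$, using depth of order at least $n$. They also introduced the least size $N^*(n,\epsilon,L)$ at which networks of depth $L$ approximate all $n$-tiled histograms within $\epsilon$, and gave a lower bound of order
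\begin{equation}\label{eq:old}
L\max\bigl\{1,(n\epsilon)^{-\frac{d-1}{L}}\bigr\}.
\end{equation}
This bound weakens as $n$ grows, and tightening it was left open.

Independently, Yang, Li and Wang \cite{YLW} showed that width $W$ and depth $L$ give error $O((W^2L)^{-1/d})$ for every distribution on the cube. In terms of size, their bound is best with two hidden layers, where it gives $O(\epsilon^{-d/2})$ neurons. Optimality in terms of the number of bits describing a quantised network is studied in \cite{PEB,RBPB}. Such results do not bound the size of networks with real weights.

In this work we determine the order of $N^*(n,\epsilon,L)$ in all three arguments. Let
\begin{equation}\label{eq:Lambda}
\Lambda=(L-1)\log\Bigl(1+\frac N{L-1}\Bigr).
\end{equation}
A network of size $N$ and depth $L$ draws at most $2^\Lambda$ segments, and we show that it can hold only $O(N^2\Lambda)$ bits about its target. A histogram may require $n\epsilon^{1-d}$ segments and $n^d\log\frac2{n\epsilon}$ bits. These two requirements turn out to be the only obstructions, at every depth.

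The construction places the two-layer splines of \cite{DDFHP}, used for generation in \cite{MTY,YLW}, in front of a curve that does not depend on the target. Every pattern of weights on a small block of tiles is generated approximately by some arc of this curve. We borrow bit extraction from \cite{BMM,BHLM,SYZ}, and the idea of tabulating all local patterns from \cite{Yar}. Some care is needed because, at bounded depth, wasting one layer can change the exponent of the size.

Sign-pattern counting is an established way to prove lower bounds for function approximation \cite{Yar,SYZ,Siegel}. The standard counts \cite{GJ,BHLM} allow $N^2\min\{L\log N,N\}$ bits, which is too many to match our construction at all depths. We reduce this to $N^2\Lambda$ by restricting to $O(N^2)$ inputs before counting layer by layer, and by treating the weights of each layer as a separate group of variables.

Section~\ref{sec:prelim} states the result and compares it with earlier constructions. Section~\ref{sec:ach} proves achievability, Section~\ref{sec:conv} proves the converse, and Section~\ref{sec:conc} concludes.

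\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{MTY}. The dimension $d\ge2$ is fixed. Unless stated otherwise, the constants in $O$, $\Theta$, $\lesssim$ and $\gtrsim$ depend only on $d$. We write $\log$ for the logarithm to base two, $\|\cdot\|$ for the Euclidean norm, and $U$ for the uniform distribution on $[0,1]$.

\begin{definition}
A ReLU network of depth $L$ is a map
$\phi=\mathsf M_L\circ\relu\circ\mathsf M_{L-1}\circ\cdots\circ\relu\circ\mathsf M_1$.
Here $\mathsf M_i:\R^{m_{i-1}}\to\R^{m_i}$ is affine, $m_i\ge1$, $m_0=1$, $m_L=d$, and $\relu(y)=\max\{y,0\}$ acts on each coordinate. Its size is $N=m_1+\dots+m_L$.
\end{definition}

Throughout, $h=L-1$ is the number of hidden layers. Since $N\ge L$, the quantity \eqref{eq:Lambda} satisfies
\begin{equation}\label{eq:Lbig}
\Lambda\ge h\ge1,\qquad \Lambda\ge\log(1+N).
\end{equation}

\begin{definition}
The tiles of order $n$ are the cubes $c_\bk=(\bk+[0,1]^d)/n$, $\bk\in\{0,\dots,n-1\}^d$. The class $\cE[0,1]_n^d$ of $n$-tiled histograms consists of the distributions on $[0,1]^d$ whose density is a positive constant $w_\bk$ on each tile.
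\end{definition}

The Wasserstein distance $\W(P,Q)$ is the minimum of $\mathbb E\|X-Y\|$ over all couplings $X\sim P$, $Y\sim Q$. By Kantorovich duality, it is also the supremum of $\int f\,d(P-Q)$ over $1$-Lipschitz $f$. We write $\phi\#U$ for the law of $\phi(X)$ when $X\sim U$.

\begin{definition}
$N^*(n,\epsilon,L)$ is the least $N$ such that every $P\in\cE[0,1]_n^d$ admits a ReLU network $\phi$ of depth $L$ and size at most $N$ with $\W(P,\phi\#U)\le\epsilon$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $n\ge1$, $0<\epsilon\le1$ and $L\ge2$. Put
\[
\nu=\min\{n,\lfloor1/\epsilon\rfloor\},\qquad Z=\nu\epsilon^{1-d},\qquad H=\nu^d\log\frac2{\nu\epsilon}.
\]
Then $N^*(n,\epsilon,L)=\Theta(\Psi)$, where
\[
\Psi=L\,Z^{\frac1{L-1}}+\sqrt{\frac{H}{L\log(2+H/L^3)}}.
\]
\end{theorem}

Note that $1\le H\le2Z\le2\epsilon^{-d}$. Hence one hidden layer needs $\Theta(Z)$ neurons and two need $\Theta(\sqrt Z)$. For $d=2$, $\epsilon=n^{-\theta}$, and fixed $\theta>1$ and $L$, the optimal size has order
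\[
n^{\max\{1,\ (1+\theta)/(L-1)\}},
\]
whereas \eqref{eq:old} gives $n^{(\theta-1)/L}$. Each new layer lowers the exponent until $L\ge2+\theta$. After that, a bounded number of further layers saves only a constant factor.

Table~\ref{tab} evaluates the theorem at the depths used in \cite{PMB,MTY}. In all five cases whose optimality was left open in \cite[Table~II]{MTY}, the construction is suboptimal for its depth. For fixed $\epsilon$, it is the lower bound \eqref{eq:old} that is tight, contrary to the expectation expressed there.

\begin{table}[t]
\centering
\caption{Orders of magnitude for $d=2$. Depths and sizes of the constructions are those tabulated in \cite{MTY}.}
\label{tab}
\begin{tabular}{c|c|c|c|c}
Regime & Construction & Depth & Size & Optimal size at that depth\\
\hline\hline
$n$ fixed, $\epsilon\to0$ & \cite{PMB}, \cite{MTY} & $\log(1/\epsilon)$ & $\log(1/\epsilon)$ & $\log(1/\epsilon)$\\
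\hline
$\epsilon$ fixed, $n\to\infty$ & \cite{PMB} & $1$ & $n^2$ & $1$\\
 & \cite{MTY} & $n$ & $n^{3/2}$ & $n$\\
\hline
$\epsilon=n^{-\theta}$, $\theta>1$ fixed & \cite{PMB} & $\log n$ & $n^2$ & $n/\sqrt{\log n}$\\
 & \cite{MTY} & $n\log n$ & $n^{3/2}$ & $n\log n$\\
\hline
$\epsilon=2^{-n}$ & \cite{PMB} & $n$ & $n^2$ & $n$\\
 & \cite{MTY} & $n^2$ & $n^2$ & $n^2$
\end{tabular}
\end{table}

\begin{remark}
When $n\ge1/\epsilon$, our construction applies to every distribution on $[0,1]^d$. Theorem~\ref{th:main} with $Z=H=\epsilon^{-d}$ therefore also gives the trade-off for arbitrary targets on the cube. In particular, the size $\epsilon^{-d/2}$ of \cite{YLW} is optimal at depth $3$, while at every fixed depth $L\ge4$ the optimal order is $\epsilon^{-d/2}/\sqrt{\log(2/\epsilon)}$.
\end{remark}

Both parts of the proof use the following description of $\Psi$.

\begin{lemma}\label{lem:num}
Fix $a>0$. The least integer $N\ge L$ satisfying
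\begin{equation}\label{eq:two}
2^\Lambda\ge aZ\qquad\text{and}\qquad N^2\Lambda\ge aH
\end{equation}
is $\Theta(\Psi)$, with constants depending only on $a$.
\end{lemma}

\begin{IEEEproof}
Put $w=N/h$. Both conditions are monotone in $w$. The first reads $1+w\ge(aZ)^{1/h}$. Since $Z\ge1$ and $a^{1/h}$ lies between $1$ and $a$, its least solution $w\ge1$ has order $Z^{1/h}$. The second reads $w^2\log(1+w)\ge y$, where $y=aH/h^3$. Its least solution $w\ge1$ has order $1+\sqrt{y/\log(2+y)}$. Multiply by $h$ and use $L/2\le h<L$.
\end{IEEEproof}

\section{The Achievability Part}\label{sec:ach}

We first collect the networks used as components. We then replace the histogram by a mixture of segments, and finally generate that mixture within the allowed depth.

\subsection{Building blocks}

A \emph{step network} is a network in which each hidden neuron uses either $\relu(y)$ or $\one\{y\ge0\}$. As observed in \cite{BT}, steps are harmless for generation.

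\begin{lemma}[Step Lemma]\label{lem:step}
A step network of size $N$ and depth $L$ is a limit in $L^1[0,1]$ of ReLU networks of size at most $2N$ and depth $L$.
\end{lemma}

\begin{IEEEproof}
Replace each step by $\relu(y/\delta+1)-\relu(y/\delta)$. This takes values in $[0,1]$ and equals the step outside $(-\delta,0)$. The new networks are bounded on $[0,1]$ uniformly in $\delta$. At a fixed input, they agree with the original once $\delta$ is smaller than the modulus of every negative argument of a step. Apply dominated convergence.
\end{IEEEproof}

For $y\in[0,1)$, let $b_j(y)=\lfloor2^jy\rfloor\bmod2$ be its $j$th binary digit. Let $\fr$ denote the fractional part. Given an integer $\beta\ge1$, a \emph{reading layer} consists of the $2^\beta$ neurons $\relu(y)$ and $\one\{y\ge i2^{-\beta}\}$, $1\le i<2^\beta$.

\begin{lemma}[Digit Lemma]\label{lem:digit}
Every function of $b_1(y),\dots,b_\beta(y)$, and every remainder $\fr(2^jy)$ with $0\le j\le\beta$, is an affine function of the outputs of a reading layer.
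\end{lemma}

\begin{IEEEproof}
The steps and the constant $1$ span all functions of $\lfloor2^\beta y\rfloor$. Also $\fr(2^jy)=2^jy-\lfloor2^jy\rfloor$.
\end{IEEEproof}

Feeding each remainder to the next layer, we can read $B$ digits in $\lceil B/\beta\rceil$ layers. Any nonnegative quantity, such as a running sum of digits with nonnegative coefficients, can be carried along by one extra ReLU per layer.

\begin{lemma}[Spline Lemma]\label{lem:spline}
A continuous piecewise affine function $[0,1]\to\R$ with at most $m$ breakpoints, $m\ge1$, is realised on $[0,1]$ by a ReLU network with two hidden layers of width $O(\sqrt m)$.
\end{lemma}

\begin{IEEEproof}
By \cite[Theorem~3.1]{DDFHP}, two hidden layers of width $W\ge8$ suffice if $m<(W-2)\lfloor(W-2)/6\rfloor$.
\end{IEEEproof}

\begin{lemma}[Mixture Lemma]\label{lem:mix}
Let $h\ge2$, and let $\gamma:[0,1]\to\R^d$ be a step network of size $N'$ with at most $h-2$ hidden layers. Let $Q$ be a mixture of $K$ distributions, the $k$th being the law of $v_k+\gamma(z)$, where $v_k\in[0,1]^d$ and $z$ is uniform on an interval $I_k\subseteq[0,1]$. For every $\delta>0$ there is a ReLU network $\phi$ with $h$ hidden layers and size $O(\sqrt K+N'+h)$ such that $\W(Q,\phi\#U)\le\delta$.
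\end{lemma}

\begin{IEEEproof}
Cut $[0,1]$ into intervals whose lengths are the positive mixture weights. On the $k$th interval, let $v(x)=v_k$ and let $z(x)$ be an affine bijection onto $I_k$. Then $v(x)+\gamma(z(x))$ has law $Q$ under $U$.

Interpolate $z$ and $v$ linearly across small neighbourhoods of the cuts. Since $\gamma$ is bounded, this changes the output arbitrarily little in $L^1$. The $d+1$ resulting functions are continuous, take values in $[0,1]$, and have at most $2K$ breakpoints. Compute them in parallel by Lemma~\ref{lem:spline}. Feed $z$ to $\gamma$, merging the adjacent affine maps, and carry $v$ to the output. If layers remain, put layers with the single neuron $\relu(x)$ at the front. Finally apply Lemma~\ref{lem:step}.
\end{IEEEproof}

\subsection{Replacing the histogram by segments}

Rescaling $\epsilon$ by a constant changes $Z$, $H$ and $\Psi$ by at most constant factors. It thus suffices to reach error $O(\epsilon)$ with size $O(\Psi)$. If $\nu<n$, we average $P$ over the tiles of order $\nu$, at a cost of at most $\sqrt d/\nu\le2\sqrt d\,\epsilon$. So we may assume $n=\nu$. Tiles of zero mass are allowed in this section.

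Put $\mu=\lceil\log\frac2{n\epsilon}\rceil\ge1$ and $M=2^\mu$. Then $n^dM^{d-1}\le4^{d-1}Z$ and $n^d\mu\le2H$. Take $N=O(\Psi)$ from Lemma~\ref{lem:num} with $a=4^{d-1}$, and set $\beta=\lceil\log(1+N/h)\rceil$. We have
\begin{equation}\label{eq:budget}
2^{h\beta}\ge n^dM^{d-1},\qquad N^2h\beta\ge n^d\mu,\qquad h2^\beta\le4N.
\end{equation}

Let $e_1,\dots,e_d$ be the standard basis. Let $u_1,\dots,u_{(d-1)\mu}$ list the vectors $2^{-i}e_l$ with $1\le i\le\mu$ and $2\le l\le d$. Define
\begin{equation}\label{eq:comb}
G=Ve_1+\sum_{j=1}^{(d-1)\mu}\xi_ju_j,
\end{equation}
where $V\sim U$ and the fair bits $\xi_j$ are independent. Thus $G$ is distributed as a uniform point of the cube with its last $d-1$ coordinates rounded down to multiples of $1/M$. Let $\widetilde P$ be the law of $(\bk+G)/n$, where $\bk$ is drawn independently with probability $P(c_\bk)$. Then
\[
\W(P,\widetilde P)\le\frac{\sqrt d}{nM}\le\sqrt d\,\epsilon.
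\]
It remains to approximate $\widetilde P$ within $O(\epsilon)$ using $h$ hidden layers and $O(N)$ neurons.

\subsection{Constructing the network}

Set $A=24(d+7)$. There are three cases.

\smallskip
\emph{Case 1: $h=1$.} By \eqref{eq:budget}, $\widetilde P$ is a mixture of at most $4N$ uniform distributions on segments. Traverse each segment at constant speed for a time proportional to its mass, and join consecutive segments in arbitrarily short times. This path has $O(N)$ breakpoints $x_i$. It is an affine function of $\relu(x)$ and the $\relu(x-x_i)$, as required.

\smallskip
\emph{Case 2: $h\ge2$ and $n^d\le AN^2$.} Let $B=\min\{(d-1)\mu,(h-2)\beta\}$ and
\[
\gamma(z)=\frac1n\Bigl(\fr(2^Bz)e_1+\sum_{j=1}^Bb_j(z)u_j\Bigr).
\]
By Lemma~\ref{lem:digit}, $\gamma$ needs at most $h-2$ hidden layers of width $2^\beta+O(1)$, so its size is $O(N)$. Condition on $\bk$ and on the bits $\xi_j$ with $j>B$ in \eqref{eq:comb}. This writes $\widetilde P$ as a mixture of
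\[
K\le n^dM^{d-1}2^{-B}\le\max\{n^d,2^{2\beta}\}=O(N^2)
\]
translates of $\gamma\#U$ by vectors in $[0,1]^d$. The Mixture Lemma completes this case.

\smallskip
\emph{Case 3: $h\ge2$ and $n^d>AN^2$.} Here $h\ge3$, since for $h=2$ the inequalities \eqref{eq:budget} give $n^d\le4N^2$. There are too many tiles to give each its own spline piece, so we group them.

Let $s\ge1$ be the largest power of two with $s^d\le n^d/(AN^2)$, and put $r=s^d$. Partition the tiles into cubic blocks of $r$ tiles, adding tiles of zero mass at the boundary if necessary. The number $K$ of blocks and the block size satisfy
\begin{equation}\label{eq:blocks}
K\le(2n/s)^d\le4^dAN^2,\qquad r\mu\le h\beta/A.
\end{equation}

\emph{Rounding a block.} Fix a block of positive mass and condition on it. For $0\le i<r$, let $\bk_i\in\{0,\dots,s-1\}^d$ be the vector of base-$s$ digits of $i$. These vectors index the tiles relative to the corner of the block. When $i$ is incremented, one digit increases by one and no other digit increases. The total decrease is at most the total increase, so $\sum_i\|\bk_{i+1}-\bk_i\|\le2r$.

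Round the cumulative tile masses $F_i$ down to multiples $\widehat F_i$ of $1/(rM)$. The new masses are $a_i/(rM)$, with integers $a_i\ge0$ summing to $rM$. By summation by parts, the mean of a $1$-Lipschitz function of $\bk_i/n$ changes by at most
\[
\frac1n\sum_{i=0}^{r-2}|F_i-\widehat F_i|\,\|\bk_{i+1}-\bk_i\|\le\frac2{nM}\le\epsilon.
\]
Adding the independent vector $G/n$ and mixing over the blocks preserves this bound. Hence the rounded distribution $\widehat P$ satisfies $\W(\widetilde P,\widehat P)\le\epsilon$.

\emph{Encoding a block.} A \emph{record} is an integer in $\{0,\dots,M\}$, written with $\mu+1$ bits, followed by a flag bit. For each $i$ in turn, write $\lfloor a_i/M\rfloor$ records $(M,0)$ and then the record $(a_i\bmod M,1)$. There are at most $2r$ records. Padding with records $(0,0)$ gives a codeword $b_1\dots b_B$ of length $B=2r(\mu+2)$.

Let $\omega_j$ be the place value of position $j$ within its record, with $\omega_j=0$ at flag positions. These numbers do not depend on the block. Put $S_j=\sum_{l\le j}\omega_lb_l$, and for $t\in\{0,\dots,rM-1\}$ define
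\begin{equation}\label{eq:index}
\iota(t)=\sum_{j\text{ a flag position}}\one\{t-S_j-rM(1-b_j)\ge0\}.
\end{equation}
A summand is one exactly when $b_j=1$ and $S_j\le t$. So $\iota(t)$ counts the indices $i$ with $a_0+\dots+a_i\le t$. It therefore equals $i$ for exactly $a_i$ values of $t$.

\emph{One curve for all blocks.} Interpret the first $B$ digits of $z\in[0,1)$ as a codeword and the next $\log(rM)$ digits as an integer $t$. Use the following $(d-1)\mu$ digits and the remainder as the $\xi_j$ and $V$ in \eqref{eq:comb}, obtaining a point $g$. On valid codewords, define
\[
\gamma(z)=(\bk_{\iota(t)}+g)/n.
\]
Its values elsewhere are irrelevant. If $z$ is uniform on the dyadic interval of a block's codeword, then $t$ is uniform and $g$ is an independent copy of $G$. Translated to the corner of the block, $\gamma(z)$ then has the conditional law of $\widehat P$ on that block.

By \eqref{eq:blocks} and the Mixture Lemma, it now suffices to realise $\gamma$ with at most $h-2$ hidden layers of width $2^\beta+O(1)$. The number of digits involved is
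\[
B'=B+\log r+d\mu\le(d+7)r\mu\le h\beta/24.
\]
If $B'\le\beta$, a single reading layer suffices, because $\gamma(z)-\fr(2^{B'}z)e_1/n$ depends only on the first $B'$ digits. This is allowed since $h\ge3$. If $B'>\beta$, we make three passes.
\begin{enumerate}
\item Read $B'$ digits of $z$ to obtain $t$ and $g$, carrying a copy of $z$.
\item Read the first $B$ digits again, maintaining the running sum $S_j$. After each reading layer, insert a layer containing the at most $\beta$ step neurons of \eqref{eq:index} for the positions just read. Their arguments are affine in the outputs of the preceding layer. Accumulate $\iota(t)$.
\item Read the $\log r$ digits of $\iota(t)/r$. Since $s$ is a power of two, each coordinate of $\bk_{\iota(t)}$ is a nonnegative linear combination of these digits.
\end{enumerate}
Only $O(1)$ nonnegative quantities are carried at any time. The number of layers is at most
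\[
4\lceil B'/\beta\rceil\le8B'/\beta\le h/3\le h-2.
\]
This proves $N^*(n,\epsilon,L)=O(\Psi)$.

\section{The Converse Part}\label{sec:conv}

We show that both conditions in \eqref{eq:two} are necessary, for some $a>0$ depending only on $d$.

\subsection{Counting segments}

The arguments of \cite{BT,MTY} use the fact that the output is supported on few lines. They cannot force more than $O(\epsilon^{1-d})$ pieces, because that many parallel lines come within $\epsilon$ of every point of the cube. We gain a factor $n$ by also using that each piece is traversed at constant speed.

\begin{theorem}\label{th:seg}
Let $S$ be the union of the tiles $c_\bk$ for which all coordinates of $\bk$ are multiples of $8$. Let $P^\circ\in\cE[0,1]_n^d$ be the mixture of the uniform distributions on $S$ and on $[0,1]^d$, with weights $9/10$ and $1/10$. Let $Q$ be a mixture of $\zeta$ uniform distributions on possibly degenerate segments. If $0<\epsilon\le1/(20n)$ and $\W(P^\circ,Q)\le\epsilon$, then $\zeta\gtrsim n\epsilon^{1-d}$.
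\end{theorem}

\begin{IEEEproof}
Take an optimal coupling $X\sim P^\circ$, $Y\sim Q$. By Markov's inequality, $\Pr(\|X-Y\|>10\epsilon)\le1/10$. Let
\[
E=\bigcup_{j\in\mathbb Z}\Bigl[\frac{8j-1/2}n,\frac{8j+3/2}n\Bigr].
\]
The set $E^d$ contains the $10\epsilon$-neighbourhood of $S$, so $\Pr(Y\notin E^d)\le1/5$.

Call a segment \emph{long} if its projection on some axis has length $\lambda\ge8/n$, and \emph{short} otherwise. Such a projection meets $E$ in length at most $\lceil\lambda n/8\rceil\cdot2/n\le\lambda/2$. A long segment thus has at least half its mass outside $E^d$, and the long segments have total weight at most $2/5$.

It follows that, with probability at least $3/5-1/10=1/2$, the point $X$ is within $10\epsilon$ of a short segment. The $10\epsilon$-neighbourhood of a short segment lies in a box with one side $9\sqrt d/n$ and $d-1$ sides $20\epsilon$. Since $S$ has volume at least $8^{-d}$, the density of $P^\circ$ is at most $8^d$. Therefore
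\[
\frac12\le\zeta\cdot8^d\cdot\frac{9\sqrt d}n\,(20\epsilon)^{d-1},
\]
which proves the claim.
\end{IEEEproof}

A hidden layer of width $m_i$ cuts each affine piece of the preceding layers into at most $m_i+1$ pieces. By the inequality of arithmetic and geometric means, $\phi\#U$ is therefore a mixture of at most
\begin{equation}\label{eq:pieces}
\prod_{i=1}^h(m_i+1)\le2^\Lambda
\end{equation}
uniform distributions on segments. This count is standard; see \cite{STR}.

\subsection{Counting sign patterns}

A \emph{probe} is a pair $(x,t)\in\R^2$. The \emph{answer} of $\phi$ to it is the vector of signs of $\phi_j(x)-t$, $1\le j\le d$.

\begin{theorem}\label{th:count}
Fix $K\ge1$ probes. The ReLU networks of depth $L$ and size at most $N$ give at most
\[
2^{O(N^2(\Lambda+\log K))}
\]
different lists of answers having no zero entry.
\end{theorem}

\begin{remark}
The proof also works for $d=1$. It shows that these networks have VC dimension $O(N^2L\log(2N/L))$. This is of smaller order than the bound $N^2\min\{L\log N,N\}$ obtained from \cite{GJ,BHLM} whenever $N/L\to\infty$ and $N/L=N^{o(1)}$.
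\end{remark}

We use two classical facts about polynomials of degree at most $D\ge1$ in $p$ real variables.
\begin{itemize}
\item The complement of the zero sets of $k\ge p$ such polynomials has at most $2(4eDk/p)^p$ connected components \cite{Warren}.
\item The common zero set of any number of them has at most $D(2D-1)^{p-1}\le(2D)^p$ connected components \cite{Milnor}.
\end{itemize}
The next lemma is a sign-pattern analogue of the multihomogeneous B\'ezout bound; see \cite{BR} for related multi-degree estimates. We need its precise dependence on the sizes of the groups.

\begin{lemma}[Group Lemma]\label{lem:group}
Split $p$ real variables into groups of sizes $p_1,\dots,p_L\ge1$. Consider $k\ge p$ polynomials, each of degree at most one in each group. They take at most
$2\prod_{i=1}^L(8ek/p_i)^{p_i}$
sign vectors in $\{-1,1\}^k$.
\end{lemma}

\begin{IEEEproof}
Choose one witness point for each sign vector, and choose $\rho$ so that all witnesses lie in $(-\rho,\rho)^p$. Let $T_m$ be the Chebyshev polynomial of degree $m$. Replace each variable of group $i$ by $\rho T_{p_i}(u)$, with its own new variable $u$. The polynomials now have total degree at most $\sum_ip_i=p$. Adjoin the $p$ polynomials $T_{p_i}'(u)$, one for each new variable. By Warren's bound, the complement of all the zero sets has at most $2(8ek)^p$ components.

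The zeros of $T_m'$ cut the line into $m$ open intervals, and each contains a preimage under $T_m$ of every point of $(-1,1)$. Each witness thus has $\prod_ip_i^{p_i}$ preimages lying in different components. Preimages of different witnesses also lie in different components, because their sign vectors differ. Dividing by $\prod_ip_i^{p_i}$ gives the result.
\end{IEEEproof}

Fix widths $m_1,\dots,m_L$ with sum at most $N$. Layer $i$ has $p_i=(m_{i-1}+1)m_i$ parameters. Put $p=\sum_ip_i$ and $q=4N^2$. Then
\begin{equation}\label{eq:params}
\sum_i\sqrt{p_i}\le\sum_i\frac{m_{i-1}+1+m_i}2\le\sqrt q,\qquad\text{and so}\qquad p\le q.
\end{equation}
At a probe $(x,t)$, associate one number with each neuron: its pre-activation if it is hidden, and $\phi_j(x)-t$ if it is the $j$th output. Given $K$ probes, a parameter vector $\theta\in\R^p$ at which none of these numbers vanishes has a \emph{pattern}, namely the list of all their signs. Let $\Pi(K)$ be the largest number of patterns over all choices of $K$ probes. Since probes may be repeated, $\Pi$ is nondecreasing.

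\begin{lemma}\label{lem:few}
$\Pi(q)\le\prod_{l=1}^L(120\,m_l)^q$.
\end{lemma}

\begin{IEEEproof}
From $\ln y\le\sqrt y$ and \eqref{eq:params},
\[
\sum_ip_i\ln\frac q{p_i}\le\sqrt q\sum_i\sqrt{p_i}\le q.
\]
Fix the signs in all layers before $l$. The $qm_l$ numbers of layer $l$ are then given by fixed polynomials, each of degree at most one in the parameters of each layer. By Lemma~\ref{lem:group}, the number of their sign vectors is at most
\[
2(8em_l)^p\prod_i(q/p_i)^{p_i}\le2(8e^2m_l)^q\le(120\,m_l)^q.
\]
Multiply over $l$.
\end{IEEEproof}

Running this argument directly on $K$ probes would cost a factor $(K/q)^p$ in every layer. The next lemma pays for $K$ only once. It adapts the method of selecting a maximal set of tight constraints \cite[Chapter~13]{BPR}.

\begin{lemma}[Subsample Lemma]\label{lem:sub}
$\Pi(K)\le\bigl(2L(KN+1)\bigr)^p\,\Pi(q)$.
\end{lemma}

\begin{IEEEproof}
Index the at most $KN$ pairs of a probe and a neuron by $j$. For a pattern $\sigma$, replace each ReLU by the identity or by zero, as $\sigma$ prescribes. The $j$th number becomes a polynomial $f_j^\sigma(\theta)$ of degree at most $L$. This polynomial depends only on the signs of $\sigma$ at the probe belonging to $j$. By induction on the layers, $\theta$ has pattern $\sigma$ if and only if $\sigma_jf_j^\sigma(\theta)>0$ for all $j$.

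There are finitely many patterns, so for all sufficiently small positive $\eta_j$, every set
\[
F_\sigma=\{\theta:\sigma_jf_j^\sigma(\theta)\ge\eta_j\text{ for all }j\}
\]
is nonempty. The image of a polynomial map $\R^p\to\R^{p+1}$ has measure zero. We may therefore fix the $\eta_j$ so that, for every $\sigma$, no $p+1$ of these inequalities are simultaneously tight.

For each $\sigma$, choose a point of $F_\sigma$ whose set $J$ of tight inequalities is maximal under inclusion. Then $|J|\le p$. Let
\[
V_\sigma=\{\theta:\sigma_jf_j^\sigma(\theta)=\eta_j\text{ for all }j\in J\}.
\]
By maximality, the inequalities outside $J$ are strict throughout $V_\sigma\cap F_\sigma$. This intersection is thus nonempty, closed, and open in $V_\sigma$. So it contains a whole component of $V_\sigma$, and every point of that component has pattern $\sigma$.

Consequently $\sigma$ is determined by the following three choices.
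\begin{enumerate}
\item The set $J$, with at most $(KN+1)^p$ possibilities.
\item The restriction of $\sigma$ to the at most $p\le q$ probes appearing in $J$, with at most $\Pi(q)$ possibilities. Together with $J$, this determines $V_\sigma$.
\item A component of $V_\sigma$, with at most $(2L)^p$ possibilities.
\end{enumerate}
The product of these bounds is the claimed one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:count}]
Suppose the answers of a network have no zero entry. Perturbing its biases slightly, one layer after another, makes all pre-activations at the probes nonzero and leaves the answers unchanged. So each list of answers is part of a pattern. There are at most $2^N$ sequences of widths. For each of them, Lemmas~\ref{lem:few} and~\ref{lem:sub} and \eqref{eq:pieces} give
\[
\log\Pi(K)\le4N^2\bigl(\log(2L(KN+1))+7L+\Lambda+\log d\bigr).
\]
By \eqref{eq:Lbig}, this is $O(N^2(\Lambda+\log K))$.
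\end{IEEEproof}

\subsection{Completing the proof of Theorem~\ref{th:main}}

Put $\kappa=48e(d+1)$ and $c_0=1/(2\kappa^2)$. A standard volume argument provides many separated histograms.

\begin{lemma}[Packing Lemma]\label{lem:pack}
If $n\ge2$ and $n\epsilon\le c_0$, then $\cE[0,1]_n^d$ contains a set $\cP$ of $\lceil2^{H/6}\rceil$ distributions at pairwise distance at least $4\epsilon$.
\end{lemma}

\begin{IEEEproof}
Form $D=\lfloor n^d/2\rfloor\ge n^d/3$ disjoint pairs of tiles. For $\alpha\in[0,1/2]^D$, let $P_\alpha$ have weights $1+\alpha_j$ and $1-\alpha_j$ on the $j$th pair, and weight $1$ on any remaining tile.

For any choice of signs, the function $\sum_\bk\pm\operatorname{dist}(x,\R^d\setminus c_\bk)$ is $1$-Lipschitz. Each of these distance functions has integral $n^{-d-1}/(2d+2)$. Choosing the signs of the differences of weights gives
\[
\W(P_\alpha,P_{\alpha'})\ge\frac{\|\alpha-\alpha'\|_1}{(d+1)n^{d+1}}.
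\]
Take a maximal subset of $[0,1/2]^D$ with pairwise $\ell_1$ distances at least $\rho=4(d+1)n^{d+1}\epsilon$. The balls of radius $\rho$ around its points cover $[0,1/2]^D$, and each has volume $(2\rho)^D/D!\le(2e\rho/D)^D$. The subset therefore has at least
\[
\Bigl(\frac D{4e\rho}\Bigr)^D\ge(\kappa n\epsilon)^{-D}\ge\Bigl(\frac2{n\epsilon}\Bigr)^{D/2}\ge2^{H/6}
\]
points.
\end{IEEEproof}

Let $N\ge N^*(n,\epsilon,L)$. By Lemma~\ref{lem:num}, it suffices to prove
\begin{equation}\label{eq:goal}
2^\Lambda\gtrsim Z\qquad\text{and}\qquad N^2\Lambda\gtrsim H.
\end{equation}

Suppose first that $n\epsilon\le c_0$, so that $\nu=n$. Theorem~\ref{th:seg} and \eqref{eq:pieces} give the first inequality. Since $Z\ge1/\epsilon$ and $\Lambda\ge1$, it follows that
\begin{equation}\label{eq:logeps}
\log(2/\epsilon)\lesssim\Lambda.
\end{equation}
For $n=1$, this already gives the second inequality.

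For $n\ge2$, take $\cP$ from Lemma~\ref{lem:pack}. For each $P\in\cP$, choose a network $\phi^P$ of depth $L$ and size at most $N$ with error at most $\epsilon$. Let $\bar\phi^P$ be its output clipped coordinatewise to $[0,1]$. Clipping is $1$-Lipschitz and fixes the cube, so $\W(P,\bar\phi^P\#U)\le\epsilon$. For $P\ne P'$, the triangle inequality gives $\int_0^1\|\bar\phi^P-\bar\phi^{P'}\|\,dx\ge2\epsilon$. Hence some coordinate $j$ satisfies
\[
\int_0^1|\bar\phi_j^P(x)-\bar\phi_j^{P'}(x)|\,dx\ge2\epsilon/d.
\]
The left side is the probability that a uniform probe $(x,t)\in[0,1]^2$ has $t$ strictly between $\phi_j^P(x)$ and $\phi_j^{P'}(x)$.

Draw $K=\lceil(d/\epsilon)\ln|\cP|\rceil$ independent uniform probes. Almost surely, no answer of these networks has a zero entry. The probability that two of the networks give the same list of answers is at most
\[
\binom{|\cP|}2e^{-2\epsilon K/d}\le\frac12.
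\]
So some choice of probes distinguishes all of them. Since $H\le2\epsilon^{-d}$, \eqref{eq:logeps} gives $\log K\lesssim\log(2/\epsilon)\lesssim\Lambda$. Theorem~\ref{th:count} now yields
\[
H/6\le\log|\cP|\lesssim N^2\Lambda,
\]
which completes \eqref{eq:goal} in this case.

Suppose finally that $n\epsilon>c_0$. Put $\epsilon'=(1+\sqrt d/c_0)\epsilon$ and $n'=\lfloor c_0/\epsilon'\rfloor$. If $n'=0$, then $Z$ and $H$ are bounded and \eqref{eq:goal} is immediate. Otherwise, average any $n'$-tiled histogram over the tiles of order $n$. The result lies in $\cE[0,1]_n^d$, at distance at most $\sqrt d/n\le\epsilon'-\epsilon$ from the original. Hence $N\ge N^*(n',\epsilon',L)$. As $n'\epsilon'\le c_0$ and $n'\gtrsim1/\epsilon$, the previous case gives $2^\Lambda\gtrsim\epsilon^{-d}$ and $N^2\Lambda\gtrsim\epsilon^{-d}$. These imply \eqref{eq:goal}, and Theorem~\ref{th:main} is proved.

\section{Concluding remarks}\label{sec:conc}

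We have determined, at every depth, the order of the number of neurons needed to approximate $n$-tiled histograms from a scalar uniform seed. It is set by the number of segments a network can draw and the number of bits it can hold. Neither bound in Theorem~\ref{th:main} can be improved by more than a factor depending on $d$, and we have not tried to optimise that factor.

As in \cite{MTY}, the weights are unrestricted real numbers, and the construction uses both their magnitude and their precision. The corresponding trade-offs for weights of limited precision and for seeds of higher dimension are not addressed here.

\end{document}
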